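# A Short Proof of the Optimal Jamming Rule in the Freshness Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station (BS) updates $N$ users over $T$ time slots with a stationary randomized policy. An adversary chooses in advance at most $\alpha T$ slots to jam, one user per slot, to maximize the average age of information. Banerjee and Ulukus showed that, on a long horizon, the adversary should spend its whole budget on a least frequently scheduled user, in one block at the center of the horizon. We give a short, self-contained proof based on an exact formula for the age added by jamming. A centered block maximizes all terms of this formula at once, so no blocks need to be shifted and no approximation is needed. We determine all optimal adversarial actions for uniform scheduling on every horizon, and for non-uniform scheduling when $(1-\alpha)T\min_i p_i\geq 5$, where $p_i$ is the scheduling probability of user $i$. An example shows that the non-uniform case does need a condition on the horizon.

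**Index Terms**—Age of information, jamming, randomized scheduling, best response.

## I. Introduction

A receiver that monitors or controls a remote process needs recent information about it. The *age of information* [1] measures this by the time elapsed since the generation of the newest update available at the receiver; see [2] for a survey. Since age builds up between deliveries, the harm done by a jammer depends on where the jammed slots lie as well as on how many there are.

Several adversarial models have been studied for this metric. In [3], [4] the adversary is an interferer, and in [5] it occupies the channel for periods of continuous time. Our subject is the slotted model of Banerjee and Ulukus [6], which builds on their papers [7], [8]. Their main result is that, against uniform scheduling, the adversary should block a single user in consecutive slots at the center of the horizon [6, Theorem 1 and Lemma 5]. Against any other stationary policy, it should do the same to a least frequently scheduled user, provided that the horizon is long [6, Theorem 5]. Their proof establishes a time-reversal symmetry, moves a block toward the center one slot at a time, joins separate blocks through a case analysis, and transfers blocks between users. Unequal probabilities are then handled with large-$T$ approximations.

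The single-channel problem appeared earlier in remote estimation. Zhang, Cheng, Shi and Chen [9] showed that consecutive attacks are optimal for the average error on an otherwise reliable channel. Qin, Li, Shi and Yu [10] showed that a centered block is optimal on a lossy channel; their result is restated in [11, Lemma 5]. The estimation error of a scalar random walk is affine in the age, so the optimality of a centered block for one user is a case of [10]. That result does not address how to divide a budget among users.

In this paper, we prove the theorem of [6] without using any of these results. The idea is to run a clock that advances only in unblocked slots. Every pattern with a given number of blocked slots then produces the same clock readings, except for one repeated reading per blocked slot. Two geometric sums give the added age exactly in terms of the repeated readings, and show that these readings should coincide and lie in the middle. The same formula decides which user to block when $(1-\alpha)T\min_i p_i\geq5$. We keep two ideas from [6]: expanding the age over time intervals, which are called *trains* there, and the elementary inequality behind [6, Lemma 6], which we use for uniform scheduling. Both are derived below.

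## II. System Model and Problem Formulation

We use the model without diversity of [6]. There are $N\geq2$ users. Independently in each slot $t=1,\ldots,T$, the BS sends a fresh update to user $i$ with probability $p_i$, where $p_1\geq\cdots\geq p_N>0$ and $\sum_i p_i=1$.

The adversary knows these probabilities and has budget $B=\lfloor\alpha T\rfloor\geq1$, where $0<\alpha<1$. As in the best response problem of [6], its action is a fixed blocking pattern, which does not react to the realized schedule. We describe it by the sets $S_i\subseteq\{1,\ldots,T\}$ of slots in which user $i$ is blocked. An action is feasible if these sets are disjoint and $\sum_i|S_i|\leq B$.

The age of user $i$ starts at $a_i(1)=1$. If the user is scheduled and not blocked in slot $t$, then $a_i(t+1)=1$. Otherwise, $a_i(t+1)=a_i(t)+1$. The adversary maximizes

$$
\Delta=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb E[a_i(t+1)]. \tag{1}
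$$

Here the age is read at the end of each slot, as in the proofs of [6]. Averaging $a_i(1),\ldots,a_i(T)$ instead gives the same problem with $T-1$ slots and the same budget. Our results cover that version too, since they hold for any integer budget $1\le B\le T$.

Note that $a_i(t+1)-1$ counts the intervals of slots that end at $t$ and contain no delivery to user $i$. For a user with scheduling probability $p$ and blocked set $S$, an interval $I$ contains no delivery with probability $q^{|I\setminus S|}$. Here and below, $q=1-p$ and $0^0=1$. Define

$$
F_p(S)=\sum_I q^{|I\setminus S|},\qquad G_p(S)=F_p(S)-F_p(\emptyset), \tag{2}
$$

where $I$ runs over the nonempty intervals of $\{1,\ldots,T\}$. Then $\Delta=1+\frac1{NT}\sum_iF_{p_i}(S_i)$. Thus, the adversary maximizes its total *gain* $\sum_iG_{p_i}(S_i)$. Comparing the terms in (2) shows that $G_p(S)>0$ for nonempty $S$.

We call a set of consecutive slots a *centered block* if the numbers of slots before it and after it differ by at most one.

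## III. Analysis of Age

We first find the largest gain that $b$ blocked slots can produce for one user.

**Lemma 1.** *Let $0<p\leq1$ and $|S|=b\geq1$. Put $L=\lfloor (T-b)/2\rfloor$, $R=\lceil (T-b)/2\rceil$, and*

$$
h(p,b)=\frac{b-1}{2}+\frac{1-q^{L+1}-q^{R+1}}{p}+\frac1b\sum_{j=1}^b\frac{q^{T+2-j}}{p}. \tag{3}
$$

*Then $G_p(S)\leq b\,h(p,b)$. For $p<1$, equality holds if and only if $S$ is a centered block.*

**Proof:** Let $m=T-b$, and let $c(t)$ be the number of unblocked slots among $1,\ldots,t$, with $c(0)=0$. The interval $\{s+1,\ldots,t\}$ has $c(t)-c(s)$ unblocked slots. Hence,

$$
F_p(S)=\sum_{0\leq s<t\leq T}q^{|c(t)-c(s)|}.
$$

This is a sum over all pairs of entries of the list $c(0),\ldots,c(T)$, so the order of the list is irrelevant. The initial entry and the unblocked slots supply the values $0,1,\ldots,m$. The $j$th blocked slot supplies the number $z_j\in\{0,\ldots,m\}$ of unblocked slots before it. Thus, the lists for $S$ and for $\emptyset$ are

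$$
(0,\ldots,m,\;z_1,\ldots,z_b)\qquad\text{and}\qquad(0,\ldots,m,\;m+1,\ldots,T).
$$

The pairs among the first $m+1$ entries cancel in $G_p(S)$, leaving

$$
G_p(S)=\sum_{j<\ell}q^{|z_j-z_\ell|}+\sum_{j=1}^b\sum_{x=0}^mq^{|x-z_j|}-\sum_{y=m+1}^T\sum_{x=0}^{y-1}q^{y-x}.
$$

The inner sums are geometric. They equal $(1+q-q^{z_j+1}-q^{m-z_j+1})/p$ and $(q-q^{y+1})/p$, respectively. Writing $y=T+1-j$, we obtain

$$
G_p(S)=\sum_{j<\ell}q^{|z_j-z_\ell|}+\sum_{j=1}^b\frac{1-q^{z_j+1}-q^{m-z_j+1}+q^{T+2-j}}{p}. \tag{4}
$$

Each of the $\binom b2$ terms in the first sum is at most $1$. The function $z\mapsto q^{z+1}+q^{m-z+1}$ is convex and symmetric about $m/2$, so on $\{0,\ldots,m\}$ it is smallest at $z=L$ and $z=R$. This proves the bound.

For $0<q<1$, the convexity is strict, and equality holds exactly when the $z_j$ have a common value in $\{L,R\}$. This says that the blocked slots are consecutive and are preceded by $L$ or $R$ slots. $\blacksquare$

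### A. Uniform Scheduling

The next theorem is the main result of [6], including the position of the block. It needs no assumption on the length of the horizon.

**Theorem 1.** *If $p_i=1/N$ for all $i$, then an adversarial action is optimal if and only if it blocks a single user in a centered block of $B$ slots.*

**Proof:** Let $p=1/N$. By (2), $G_p(S)=\sum_Iq^{|I|}\big(q^{-|I\cap S|}-1\big)$. Thus, for disjoint nonempty sets $S$ and $S'$,

$$
G_p(S\cup S')-G_p(S)-G_p(S')=\sum_Iq^{|I|}\big(q^{-|I\cap S|}-1\big)\big(q^{-|I\cap S'|}-1\big)>0,
$$

since all terms are nonnegative and the term $I=\{1,\ldots,T\}$ is positive. Therefore, the gain strictly increases if the blocked slots of two users are all assigned to one of them. It also strictly increases if a blocked set is enlarged. An optimal action must then block one user in exactly $B$ slots. By Lemma 1, the best such actions are exactly the centered blocks, all of which have gain $B\,h(p,B)$. $\blacksquare$

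### B. Arbitrary Stationary Scheduling

By Lemma 1, $h(p,b)$ bounds the gain per blocked slot. The following lemma shows that, on a long horizon, this rate favors rarely scheduled users and long blocks.

**Lemma 2.** *Suppose that $(T-B)p_N\geq5$. For $p_N\leq p\leq1$ and integers $1\leq b\leq B$, the function $h(p,b)$ is strictly decreasing in $p$ and strictly increasing in $b$.*

**Proof:** For $n\in\{L,R\}$, we have $np\geq(T-B-1)p/2\geq2$. Since $e^{-x}(1+x)$ decreases for $x\geq0$,

$$
q^n(1+np)\leq e^{-np}(1+np)\leq3e^{-2}<\tfrac12. \tag{5}
$$

As $p$ grows, the first term of (3) is constant and the third decreases. The second has derivative

$$
\frac{q^L(1+Lp)+q^R(1+Rp)-1}{p^2},
$$

which is negative by (5).

When $b$ grows by one, the numbers $L,R$ become $L,R-1$ in some order. The first term of (3) rises by $\frac12$, while the second falls by $(q^R-q^{R+1})/p=q^R$, which is less than $\frac12$ by (5). The third term does not fall, as it is the average of the first $b$ terms of a nondecreasing sequence. $\blacksquare$

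We can now prove [6, Theorem 5]. For a given $\alpha$, that theorem is stated under the standing assumptions that $T\gg1/p_i$ for all $i$ and that $(1-\alpha)T$ is large. We replace these by an explicit bound.

**Theorem 2.** *Suppose that $(T-B)p_N\geq5$, which holds whenever $(1-\alpha)Tp_N\geq5$. Then an adversarial action is optimal if and only if it blocks a single user $i$ with $p_i=p_N$ in a centered block of $B$ slots.*

**Proof:** Let $b_i=|S_i|$, and sum over the users with $b_i\geq1$. By Lemma 1, Lemma 2 and the budget constraint, in this order,

$$
\sum_iG_{p_i}(S_i)\leq\sum_ib_i\,h(p_i,b_i)\leq h(p_N,B)\sum_ib_i\leq B\,h(p_N,B). \tag{6}
$$

The last step uses $h(p_N,B)>0$, which holds because $B\,h(p_N,B)$ is the gain of a nonempty set. Equality holds throughout exactly when the whole budget is used and every blocked user has $b_i=B$, $p_i=p_N$ and a centered block $S_i$. Such an action is feasible. $\blacksquare$

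Some condition on the horizon is necessary in Theorem 2. For $T=3$ and $B=1$, (3) gives $h(p,1)=p(2-p)^2$. With $(p_1,p_2)=(\frac34,\frac14)$, blocking user $1$ in the middle slot gains $\frac{75}{64}$, whereas blocking the less frequently scheduled user $2$ gains at most $\frac{49}{64}$. We have not tried to optimize the constant $5$.

## IV. General Setting with Simultaneous Transmissions

The same proof covers the extension in [6, Theorem 15]. There, the BS serves a random set of $k$ users, $1\le k<N$, drawn independently in each slot from a fixed distribution. Let $p_i$ be the probability that this set contains user $i$, again with $p_1\geq\cdots\geq p_N$. The adversary may block up to $k_a\geq1$ users per slot, subject to $\sum_i|S_i|\leq B$.

**Theorem 3.** *In this setting, if $(T-B)p_N\geq5$, then the conclusion of Theorem 2 holds for every $k_a$.*

**Proof:** The expected age of user $i$ depends only on $p_i$ and $S_i$, so the adversary still maximizes $\sum_iG_{p_i}(S_i)$. The proof of (6) uses neither $\sum_ip_i=1$ nor the disjointness of the sets $S_i$. Since $p_N\leq k/N<1$, the equality cases are also unchanged. $\blacksquare$

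## V. Conclusion

We gave a short proof of the optimal jamming rule of [6] for blocking patterns fixed in advance. Counting time in unblocked slots led to the identity (4), whose first sum forces the blocked slots to be consecutive and whose second sum places them at the center. From it, we found all best responses to uniform scheduling on every horizon, and to any stationary randomized policy with $(1-\alpha)T\min_ip_i\geq5$. In both cases, the adversary raises the average age by exactly $B\,h(p_N,B)/(NT)$.

## References

[1] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE Journal on Selected Areas in Communications*, 39(5):1183–1210, 2021.

[3] G. D. Nguyen, S. Kompella, C. Kam, J. E. Wieselthier, and A. Ephremides. Impact of hostile interference on information freshness: A game approach. In *WiOpt*, 2017.

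[4] A. Garnaev, W. Zhang, J. Zhong, and R. D. Yates. Maintaining information freshness under jamming. In *IEEE Infocom Workshops*, 2019.

[5] Y. Xiao and Y. Sun. A dynamic jamming game for real-time status updates. arXiv:1803.03616, 2018.

[6] S. Banerjee and S. Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, 2023.

[7] S. Banerjee and S. Ulukus. Age of information in the presence of an adversary. arXiv:2202.04050, 2022.

[8] S. Banerjee and S. Ulukus. Game theoretic analysis of an adversarial status updating system. arXiv:2202.05233, 2022.

[9] H. Zhang, P. Cheng, L. Shi, and J. Chen. Optimal denial-of-service attack scheduling with energy constraint. *IEEE Transactions on Automatic Control*, 60(11), 2015.

[10] J. Qin, M. Li, L. Shi, and X. Yu. Optimal denial-of-service attack scheduling with energy constraint over packet-dropping networks. *IEEE Transactions on Automatic Control*, 63(6), 2018.

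[11] J. Qin, M. Li, L. Shi, and Y. Kang. Optimal denial-of-service attack energy management over an SINR-based network. arXiv:1810.02558, 2018.
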